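# Pan-private Distinct Counts Under Repeated Intrusions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pan-private algorithm stays differentially private when an intruder reads its memory. Mir, Muthukrishnan, Nikolov and Wright (PODS 2011) estimate the distinct count $D$ of data with insertions and deletions to within $\alpha D$ plus a polylogarithmic term, against one intrusion. We extend their theorem to any number $K$ of announced intrusions and determine the price of doing so. If no ID ever has multiplicity above $Z$, then the best additive term, for privacy parameter $\varepsilon$ and failure probability $\delta$, is

$$\frac{\log(1/\delta)}{\alpha}\left(\frac K\varepsilon\right)^{\Theta\left(\min\left\{K,\ Z,\ \sqrt{Z\log(1/\alpha)}\right\}\right)}.$$

The upper bound is achieved by efficient linear sketches, and its error does not depend on the universe size $m$. The lower bound allows unlimited time and memory. It holds for large enough $m$ once $K/\varepsilon$ and $1/\alpha$ exceed absolute constants.

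In two cases we find the exponent exactly. For large $Z$, the last factor above is $(\Theta(K/\varepsilon))^{2K}$. For every fixed $Z\ge2$, the best purely additive error is $\Theta\big((K/\varepsilon)^{\min\{K,Z-1\}}\sqrt{m\log(1/\delta)}\big)$.

**Keywords:** Differential Privacy, Pan-Privacy, Distinct Count, Sketches

## 1. INTRODUCTION

A library wants to know how many of its patrons currently have a book on loan. Books are borrowed and returned all day, and nobody may hold more than $Z$ at once. This is a *distinct count* query on *fully dynamic* data. The library can protect its patrons by perturbing the answer. But it may also be ordered to surrender the machine that does the counting, so the contents of that machine have to be private too.

Dwork et al. [11] named this requirement *pan-privacy* and met it for data without deletions. Mir, Muthukrishnan, Nikolov and Wright [17] allowed deletions. Their main result (Theorem 6 of [17]) is an $\varepsilon$-pan-private sketch that, with probability $1-\delta$, returns

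$$(1\pm\alpha)D\ \pm\ \mathrm{poly}\big(\log m,\ \log Z,\ 1/\varepsilon,\ 1/\alpha,\ \log(1/\delta)\big).$$

The guarantee covers one intrusion.

Now suppose that a second order arrives a month later. Subtracting the two copies of a noisy linear sketch cancels the noise and exposes that month's activity. The library must therefore add fresh noise after each intrusion, as both [11] and [17] propose. It can never remove this noise, because any record of it would be handed over at the next intrusion. We ask how accurate the count can be after $K$ such events.

The answer is governed by the loan limit $Z$. With one intrusion, $Z$ hardly matters. With many, it decides whether the error grows polynomially in $K$ or faster than exponentially.

### 1.1 Our Contributions

Throughout, $\beta$ denotes the additive term in an estimate $(1\pm\alpha)D\pm\beta$, and

$$d^*=\min\Big\{K,\ Z,\ \sqrt{Z\log(1/\alpha)}\Big\}.$$

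Privacy is at the user level, and one budget $\varepsilon$ covers all $K$ intrusions and the output.

1. *Sketches that withstand $K$ intrusions* (Theorem 2). We achieve
$$\beta\le \alpha^{-1}\log(1/\delta)\,(2K/\varepsilon)^{O(d^*)}.$$
For fixed $Z$ this is polynomial in $K$. In that case the guarantee of [17] survives polylogarithmically many intrusions, still in polylogarithmic space. For every $Z$ we also have $\beta=O(\alpha^{-1}\log(1/\delta)(48K/\varepsilon)^{2K})$. The case $K=1$ implies the error bound of [17], with no dependence on $m$ or $Z$ and without its quasipolynomial-time sampling step.

2. *A matching lower bound* (Theorem 4). Every algorithm has $\beta\ge\alpha^{-1}\ln(1/\delta)(K/\varepsilon)^{\Omega(d^*)}$. For large $Z$ we get $\beta=\Omega(\alpha^{-1}\log(1/\delta)(K/33\varepsilon)^{2K})$, so the exponent $2K$ is exact.

3. *Purely additive error* (Theorems 3 and 5). For fixed $Z\ge2$ and large $m$, the optimal error with $\alpha=0$ is
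$$\Theta\Big((K/\varepsilon)^{\min\{K,Z-1\}}\sqrt{m\log(1/\delta)}\Big),$$
with constants that depend only on $Z$. This extends and sharpens the $\Omega(\sqrt m)$ lower bound of [17].

The lower bounds assume that $K/\varepsilon$ exceeds a constant. In general we determine the exponent in items 1 and 2 only up to a constant factor.

For one intrusion, the closest later work is by Pagh and Stausholm [20]. They give an efficient private linear sketch of a set over $\mathrm{GF}(2)$, with additive error $O(\alpha^{-2}\varepsilon^{-2}\log m)$ and failure probability $1/m$. Balcer et al. [4] raised the purely additive lower bound to $\Omega(\sqrt{m/\varepsilon})$.

For several announced intrusions, Dwork et al. [11] re-randomize an estimator for insertion-only data, and its error grows exponentially with $K$. Mir et al. [17] suggest the same remedy for fully dynamic data but do not quantify its cost. Unrestricted *unannounced* intrusions are a different matter: Amin et al. [3] show that two of them already reduce pan-privacy to sequentially interactive local privacy. Work on releasing distinct counts continually under deletions [1, 14] protects many outputs but keeps the memory secret. We know of no earlier tight bounds in $K$ for fully dynamic distinct count.

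We do not rely on the analysis in [17]. That analysis applies a sketching guarantee for a fixed vector to a noise vector that depends on the projection matrix. Repeating it after every intrusion would give error polynomial in $K$, $\log m$ and $\log Z$, which Theorem 4 rules out.

Several of our tools are known. Subsampling levels and fingerprinted buckets appear in [16], and noisy buckets in [20]. Reading characters off a linear sketch is studied in [21]. Products of signed counters come from [2, 8], and estimating support size with a polynomial comes from [22]. Our hard inputs have bounded indistinguishability in the sense of [5]. Related moment-matching arguments give lower bounds for locally private distinct counts [7].

The lower bounds need two further ingredients. The first shows that an algorithm must divide its privacy budget among the intrusions even when the data hardly changes, because the data *could* have oscillated (Lemma 7). The second uses deletions to pack a hard instance that would occupy about $d^2$ intrusions into only $2d$, while multiplicities grow by just a constant factor (Lemma 8).

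Section 2 fixes the model. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 treats a model of unannounced intrusions and lists what remains open. The longer proofs are in the appendix.

## 2. BACKGROUND

### 2.1 Model and Notation

IDs come from $[m]=\{1,\dots,m\}$. An *update* $(i,u)$ adds the integer $u$ to the *state* $a_i$ of ID $i$. States start at zero and must stay in $[0,Z]$ at all times. When the input ends, the algorithm estimates $D=|\{i:a_i\ne0\}|$. We write $F_j=\sum_i a_i^j$ for the final moments.

An algorithm is *$(\alpha,\beta,\delta)$-accurate* if, on every input, its output $\tilde D$ satisfies $|\tilde D-D|\le\alpha D+\beta$ with probability at least $1-\delta$. We assume $K\ge1$, $Z\ge2$, $0<\varepsilon\le1$ and $0<\alpha,\delta\le1/10$, except that $\alpha=0$ denotes purely additive error. The symbol $\log$ means $\log_2$, and $C$ denotes a sufficiently large absolute constant.

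### 2.2 Pan-privacy Against Several Intrusions

The $K$ intrusions cut the input into $K+1$ *batches*, some of which may be empty. At the end of batch $t\le K$, the intruder copies the entire memory $V_t$, including all hash functions. The memory is a finite string of any length. The algorithm is then told of the intrusion. As usual, each step is atomic, and coins that are not stored are gone.

Our algorithms know $K$ but get no warning of when a batch will end. Our lower bounds hold even for algorithms that read each batch in one step.

Let $x_{i,t}\in[-Z,Z]$ be the net change of $a_i$ during batch $t$.

**DEFINITION 1.** *Two inputs are* neighbors *if there are two IDs $i,j$ such that, in every batch, the inputs have the same net change on each other ID and the same value of $x_{i,t}+x_{j,t}$.*

This is the relation of [17], imposed batch by batch: weight moves between two IDs, and updates may be split and reordered.

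**DEFINITION 2.** *An algorithm is* $\varepsilon$-pan-private against $K$ intrusions *if the probability of any event concerning $(V_1,\dots,V_K,\tilde D)$ changes by a factor of at most $e^\varepsilon$ between neighbors.*

Our algorithms satisfy this inequality for *all* pairs of inputs whose net changes differ on at most two IDs. We call such an algorithm *strongly $\varepsilon$-private*. This also covers removing one ID altogether, as in [11].

Given the input, $V_1,\dots,V_K,\tilde D$ is a Markov chain. To prove privacy it therefore suffices to fix the data-independent choices, such as hash functions, and multiply bounds on the likelihood ratios of the transitions.

We write $\mathrm{Lap}(s)$ and $\mathrm{DLap}(s)$ for the distributions proportional to $e^{-|z|/s}$ on $\mathbb R$ and on $\mathbb Z$. Both have variance at most $2s^2$. Shifting a vector of independent such variables by a vector of $\ell_1$ norm $\Delta$ (an integer vector, in the discrete case) changes probabilities by a factor of at most $e^{\Delta/s}$ [10].

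### 2.3 Polynomials and Hashing

Let $\deg(n,\gamma)$ be the least degree of a real polynomial $Q$ with $Q(0)=1$ and $|Q(s)|\le\gamma$ for all $s\in[n]$. Interpolation gives $\deg(n,\gamma)\le n$.

**THEOREM 1 ([6, 15, 18]).** *There is a constant $c_0\in(0,1]$ such that, for all integers $1\le r\le n$,*
$$c_0\sqrt{nr}\le\deg(n,2^{-r})\le\sqrt{nr}/c_0 .$$

The next fact is a special case of a result in [12]. Appendix A.1 gives a proof.

**LEMMA 1.** *If $n$ events, each of probability $q$, are $\kappa$-wise independent, then the probability that none occurs is within $4e^{-\kappa/6}$ of $(1-q)^n$.*

## 3. PAN-PRIVATE ALGORITHMS FOR REPEATED INTRUSIONS

Our two sketches share a plan:

- hash each ID to at most one *cell*, and keep linear counters in each cell;
- add fresh noise to the counters when a batch begins; and
- at query time, find a lightly loaded group of cells and compute a statistic on it.

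Let $B$ be a power of two and let $L=\lceil\log m\rceil+3$. The cells are the pairs $(\ell,b)\in[L]\times[B]$, and $\ell$ is the *level* of the cell. A hash function $h$ sends an ID to cell $(\ell,b)$ with probability $q_\ell=2^{-\ell}/B$, and discards it with the remaining probability. We take $h$ to be $\kappa$-wise independent, with $\kappa$ specified below. Different random choices are mutually independent, and all counters start at zero.

### 3.1 Modular Counters

The error of the first sketch does not depend on $Z$. Before noise is added, a counter is zero if its cell holds no ID with nonzero state, and is uniform modulo a prime otherwise. Each round of noise multiplies the expected value of a character of the counter by a known factor. We divide by that factor at the end.

**Algorithm 1** Distinct count from modular counters

> **SETUP:** Let $\gamma=\varepsilon/(24K)$. Let $B$ be the least power of two with $B\ge C\gamma^{-2K}/\alpha^2$, and let $\kappa=\lceil6\ln(12LB)\rceil$. Fix a prime $p>\max\{Z,100m^2\}$ of $O(\log mZ)$ bits. Draw $z$, and one multiplier $\omega_{\ell b}$ per cell, uniformly from $\mathbb Z_p$. Each cell has a counter $c_{\ell b}\in\mathbb Z_p$.
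>
> **START OF BATCH $t\le K$:** Add independent noise to each counter. The noise equals $j\in\mathbb Z_p$ with probability $(1+2\gamma\cos(2\pi j/p))/p$.
>
> **UPDATE $(i,u)$:** If $h(i)=(\ell,b)$, add $\omega_{\ell b}z^iu$ to $c_{\ell b}$.
>
> **OUTPUT:** For each level, compute
> $$Y_\ell=\frac1{B\gamma^K}\Big(\sum_b\cos(2\pi c_{\ell b}/p)+\mathrm{Lap}(8/\varepsilon)\Big).$$
> Let $\hat\ell\in[L-1]$ minimize $G(\ell)=\sum_{j<\ell}(Y_j-1/2)$, and put $\ell=\hat\ell+1$. Return $\ln\max\{Y_\ell,1/3\}\,/\ln(1-q_\ell)$.

**LEMMA 2.** *Algorithm 1 is strongly $\varepsilon$-private and $(\alpha,\alpha B,1/10)$-accurate.*

**PROOF.** Two IDs affect at most two counters. Any two noise values have probability ratio at most $(1+2\gamma)/(1-2\gamma)\le e^{6\gamma}$. The first $K$ transitions therefore contribute a factor of at most $e^{12K\gamma}=e^{\varepsilon/2}$.

Given $V_K$, changing two IDs in the last batch moves the vector of cosine sums by at most $4$ in $\ell_1$. The output therefore contributes at most $e^{\varepsilon/2}$.

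For accuracy, $Y_\ell$ estimates $(1-q_\ell)^D$, and minimizing $G$ locates the level at which this quantity crosses $1/2$. The full analysis is in Appendix A.2. □

### 3.2 Products of Integer Counters

In Algorithm 1 the effects of successive noise rounds multiply. Over the integers their variances merely add. The second sketch exploits this. It estimates the moments $F_1,\dots,F_d$ from integer counters and combines them into an estimate of $D$.

Let $d=\deg(Z,\alpha/2)$. Let $Q$ attain this degree, and write $P(a)=1-Q(a)=\sum_{j=1}^d\pi_ja^j$. Then

$$\Big|\sum_j\pi_jF_j-D\Big|\le\frac{\alpha D}2\qquad\text{and}\qquad\sum_j|\pi_j|\le2^{d+2}.\tag{1}$$

For the second inequality, use Newton's expansion $P(a)=\sum_{k\le d}\Delta^kP(0)\binom ak$. Since $d\le Z$, we have $|P|\le2$ on $\{0,\dots,d\}$, so $|\Delta^kP(0)|\le2^{k+1}$. The absolute values of the coefficients of $\binom ak$ sum to $1$.

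**Algorithm 2** Distinct count from products of counters

> **SETUP:** Let $s=8Zd^2(K+1)/\varepsilon$, $\sigma=s\sqrt{2(K+1)}$ and $\Lambda=4(4\sigma)^d$. Let $B$ be the least power of two with $B\ge(40Z\Lambda/\alpha)^2$, and let $\kappa=2d$. For $1\le r<j\le d$, draw a 4-wise independent uniform sign function $\zeta_{j,r}$ on $[m]$. Put $\zeta_{j,0}=\zeta_{j,j}\equiv1$. Each cell has counters $c_{\ell b}^{j,r}$ for $1\le r\le j\le d$. There is also one global counter $c_0$.
>
> **START OF EVERY BATCH:** Add independent $\mathrm{DLap}(s)$ noise to each counter.
>
> **UPDATE $(i,u)$:** Add $u$ to $c_0$. If $h(i)=(\ell,b)$, add $\zeta_{j,r-1}(i)\,\zeta_{j,r}(i)\,u$ to each $c_{\ell b}^{j,r}$.
>
> **OUTPUT:** Let $\ell$ be the least level with $q_\ell(c_0+10\sigma)\le1$, or $L$ if there is none. Put $\tilde F_j=2^\ell\sum_b\prod_{r=1}^jc_{\ell b}^{j,r}$. Return $\sum_j\pi_j\tilde F_j$.

**LEMMA 3.** *Algorithm 2 is strongly $\varepsilon$-private and $(\alpha,\alpha B,1/10)$-accurate. Moreover, $B\le\alpha^{-2}(CZ^8K^3/\varepsilon^2)^d$.*

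**PROOF.** An ID touches at most $2d^2$ counters, and two possible net changes of an ID differ by at most $2Z$. Changing two IDs thus shifts the contribution of a batch by at most $8Zd^2$ in $\ell_1$. Each of the $K+1$ transitions has likelihood ratio at most $e^{\varepsilon/(K+1)}$, even if the final counters are revealed. This proves privacy. The bound on $B$ follows from $d\le Z$.

We turn to accuracy. The total noise in a counter is centered and has variance at most $\sigma^2$. So $|c_0-F_1|\le10\sigma$ with probability at least $0.99$. Condition on such a value of $c_0$. This fixes $\ell$ and leaves all other randomness untouched. Since $D\le F_1\le ZD$,

$$Dq_\ell\le1\qquad\text{and}\qquad1/q_\ell\le2B+2ZD+40\sigma.\tag{2}$$

Fix $j$. Let $I_b$ be the set of IDs with nonzero final state in cell $(\ell,b)$, and let $\Pi_b=\prod_rc^{j,r}_{\ell b}$. Given $h$, expand $\Pi_b$. Terms containing noise have mean zero. The term indexed by $i_1,\dots,i_j\in I_b$ carries the sign $\prod_{r<j}\zeta_{j,r}(i_r)\zeta_{j,r}(i_{r+1})$, which has mean zero unless all the indices agree. Hence

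$$\mathbb E[\Pi_b\mid h]=\sum_{i\in I_b}a_i^j\qquad\text{and}\qquad\mathbb E\tilde F_j=F_j.$$

For $b\ne b'$, each term of $\Pi_b\Pi_{b'}$ uses at most four values of each sign function, and $I_b\cap I_{b'}=\emptyset$. So $\Pi_b$ and $\Pi_{b'}$ are uncorrelated given $h$.

Next, $\mathbb E[\Pi_b^2\mid h]\le(Z^2|I_b|^2+\sigma^2)^j$. By (2) and $2d$-wise independence, $\mathbb E|I_b|^{2j}$ is at most the number of partitions of a $2j$-element set, which is at most $(2j)^{2j}$. As $2jZ\le\sigma$, it follows that $\mathbb E\Pi_b^2\le2^j\sigma^{2j}$.

Pairwise independence and (2) also give $\operatorname{Var}(\mathbb E[\tilde F_j\mid h])\le2^\ell DZ^{2j}\le4^\ell B\sigma^{2j}$. By the law of total variance,

$$\operatorname{Var}\tilde F_j\le4^\ell B(2^j+1)\sigma^{2j}\le\frac{(2\sigma)^{2j}}{q_\ell^2B}.$$

By (1), the output has standard deviation at most $\Lambda/(q_\ell\sqrt B)$. By Chebyshev's inequality and (2), with probability at least $0.99$ its distance from its mean is at most

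$$\frac{10\Lambda(2B+2ZD+40\sigma)}{\sqrt B}\le\frac{\alpha D}2+\alpha B.$$

Adding the bias in (1) completes the proof. □

### 3.3 Distinct Count

Running $\log(1/\delta)$ copies on the same input would divide $\varepsilon$ by $\log(1/\delta)$, and that loss would then be raised to a high power. We instead give each copy its own share of the IDs.

**LEMMA 4.** *Suppose an algorithm is strongly $(\varepsilon/2)$-private and $(\alpha/2,\beta_0,1/10)$-accurate. Then $O(\log(1/\delta))$ copies of it and an $O(\log(1/\delta))$-wise independent hash function give an algorithm that is strongly $\varepsilon$-private and $(\alpha,\beta,\delta)$-accurate, with $\beta=O((\beta_0+1/\alpha)\log(1/\delta))$.*

The proof is in Appendix A.3. We can now state the main result.

**THEOREM 2.** *Let*
$$\Gamma=\min\Big\{(48K/\varepsilon)^{2K},\ \ (CZ^8K^3/\varepsilon^2)^{\deg(Z,\alpha/4)}\Big\}.$$
*Then $\Gamma\le(2K/\varepsilon)^{O(d^*)}$. There is an algorithm for fully dynamic data that is $\varepsilon$-pan-private against $K$ intrusions and, with probability at least $1-\delta$, outputs*
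$$(1\pm\alpha)D\ \pm\ O\!\left(\frac{\Gamma\log(1/\delta)}\alpha\right).$$
*In expectation it uses $\tilde O(\Gamma/\alpha^2)$ bits and $\tilde O(1)$ time per update, where $\tilde O$ hides a polynomial in $\log(mZ\Gamma/\alpha\delta)$. Setup, adding noise and answering the query take expected time polynomial in this space bound.*

In the running times, drawing a scalar noise variable and evaluating an elementary real function count as single operations.

**PROOF.** Run Algorithm 1 or Algorithm 2, according to which term attains the minimum, with parameters $\varepsilon/2$ and $\alpha/2$. In either case $B=O(\Gamma/\alpha^2)$. Lemmas 2–4 give privacy and accuracy.

Each copy has $LB$ cells, with $\tilde O(1)$ bits per cell. An update evaluates $\tilde O(1)$ hash values and touches one cell. The polynomial $Q$ is found by a linear program with $O(Z)$ constraints, and $Z\le\Gamma$ whenever it is needed.

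It remains to bound $\Gamma$. If $d^*=K$, use the first term. Otherwise $\sqrt Z\le d^*<K$, and Theorem 1 together with $\deg(Z,\cdot)\le Z$ gives $\deg(Z,\alpha/4)=O(d^*)$. Now use the second term. □

### 3.4 Purely Additive Error

In this subsection $Z$ is fixed, and $O_Z(\cdot)$ hides constants that depend only on $Z$. The exact indicator of $a\ne0$ on $\{0,\dots,Z\}$ is

$$P(a)=1-\prod_{j=1}^Z(1-a/j),$$

which has degree $Z$. We estimate it at a cost of $K/\varepsilon$ per degree, and we pay for only $Z-1$ degrees. To save the last degree, we use noisy counters from earlier batches as weights on later updates.

Assume $K\ge Z$ and put $k=Z-1$. Expand $P(x_1+\dots+x_{K+1})$ into monomials. Those involving $Z$ different variables are multilinear and have coefficient $(-1)^k$. Assign each remaining monomial to one $k$-subset of $[K+1]$ that contains its variables. This gives

$$P\Big(\sum_tx_t\Big)=\sum_{|S|=k}\Big[G_S(x_S)+(-1)^k\prod_{s\in S}x_s\sum_{t>\max S}x_t\Big].\tag{3}$$

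Each $G_S$ consists of some of the monomials of $P(\sum_{s\in S}x_s)$. Hence $|G_S|=O_Z(1)$ on $[-Z,Z]^k$.

Let $q=2Z+1$, identify $\mathbb Z_q$ with $\{-Z,\dots,Z\}$, and put $\eta=\varepsilon/(8kq)$. Suppose that $c$ equals $x$ with probability $\eta$ and is uniform in $\mathbb Z_q$ otherwise. For a function $f$ on $\mathbb Z_q$ with mean $\bar f$, the quantity $(f(c)-(1-\eta)\bar f)/\eta$ has expectation $f(x)$. Apply this transformation to each variable of $G_S$, and call the result $\hat G_S$. Then $|\hat G_S|=O_Z(\varepsilon^{-k})$.

**Algorithm 3** Additive approximation of $D$

> **SETUP:** For each ID $i$, draw a uniform $k$-subset $S_i$ of $[K+1]$. Keep an integer accumulator $A$, initially zero.
>
> **START OF BATCH $t$:** Add $\mathrm{DLap}(8Z^{k+1}(K+1)/\varepsilon)$ noise to $A$. For each $i$ with $t\in S_i$, create a counter $c_{i,t}\in\mathbb Z_q$. Set it to $0$ with probability $\eta$, and to a uniform value otherwise.
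>
> **UPDATE $(i,u)$ IN BATCH $t$:** If $t\in S_i$, add $u$ to $c_{i,t}$ modulo $q$. If $t>\max S_i$, add the integer $u\prod_{s\in S_i}c_{i,s}$ to $A$.
>
> **OUTPUT:** Return $\binom{K+1}k\Big(\sum_i\hat G_{S_i}\big((c_{i,s})_{s\in S_i}\big)+(-1/\eta)^kA\Big)$.

This algorithm keeps $km$ counters, so it is not a small-space sketch.

**THEOREM 3.** *Let $m\ge(K/\varepsilon)^{2Z}\ln(1/\delta)$. There is an algorithm that is $\varepsilon$-pan-private against $K$ intrusions and $(0,\beta,\delta)$-accurate with*
$$\beta=O_Z\Big((K/\varepsilon)^{\min\{K,Z-1\}}\sqrt{m\ln(1/\delta)}\Big).$$

**PROOF.** If $K<Z$, apply Theorem 2 with $\alpha=\frac1{10}(K/\varepsilon)^K\sqrt{\ln(1/\delta)/m}$ and use $D\le m$. Otherwise run Algorithm 3.

Two IDs own $2k$ counters. Each counter changes in only one transition, where it contributes a likelihood ratio of at most $1+\eta q/(1-\eta)\le e^{\varepsilon/4k}$. The weights $\prod_sc_{i,s}$ used in batch $t$ are determined by $V_{t-1}$ and have absolute value at most $Z^k$. Changing two IDs therefore shifts the increment of $A$ by at most $4Z^{k+1}$. The counters and the accumulator each contribute at most $e^{\varepsilon/2}$ in total, even if the final memory is revealed. This proves privacy.

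Apart from the noise in $A$, the output is a sum of $m$ independent terms, one for each ID. By (3), term $i$ has mean $P(a_i)$. The sum $\sum_{t>\max S_i}x_{i,t}$ is a difference of two states, so it lies in $[-Z,Z]$. Each term thus has absolute value $O_Z((K/\varepsilon)^k)$. Hoeffding's inequality gives the claimed error, with failure probability $\delta/2$.

By Bernstein's inequality, the noise in $A$ is $O_Z(K^{3/2}\varepsilon^{-1}\ln(1/\delta))$ except with probability $\delta/2$. By the assumption on $m$, this is $O_Z(\sqrt{m\ln(1/\delta)})$. It enters the output multiplied by $O_Z((K/\varepsilon)^k)$. □

## 4. LOWER BOUNDS

We encode a hidden bit in the history of each ID, in such a way that the memory of a private algorithm carries almost no information about that bit. The last batch then tests whether the hidden bits are correlated with a given string.

**Walks and Leakage.** A *walk* of length $k$ and height $H$ is a vector $x\in\mathbb Z^k$ whose partial sums all lie in $[0,H]$. We write $\Sigma x$ for its total. Walks of length below $K$ are padded with zeros.

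**DEFINITION 3.** *A* pair *consists of two distributions $\mu_0,\mu_1$ on walks. Its* gap *is $\mu_0[\Sigma x=0]-\mu_1[\Sigma x=0]$. It has* order $d$ *if every set of fewer than $d$ steps has the same joint distribution under $\mu_0$ and $\mu_1$.*

Given walks $x_1,\dots,x_N$ of length $K$ and height $Z-1$, and a string $y\in\{0,1\}^N$, form the following input on $2N$ IDs.

- Batch 1 opens with the updates $(N+i,Z)$ for $i\in[N]$.
- Batch $t\le K$ contains $(i,x_{i,t})$ and $(N+i,-x_{i,t})$ for $i\in[N]$.
- Batch $K+1$ contains $(i,y_i)$ for $i\in[N]$.

All states stay in $[0,Z]$. Replacing one walk by any other gives a neighbor. The IDs above $N$ end with nonzero state, so

$$D=2N-|\{i:\Sigma x_i=0,\ y_i=0\}|.\tag{4}$$

Fix an algorithm that is $\varepsilon$-pan-private against $K$ intrusions, and fix all walks but one. Let $P_x$ be the law of $V=(V_1,\dots,V_K)$ when the remaining walk is $x$, and let $P_0$ correspond to the zero walk. By privacy, all these laws have the same support. The $t$-th transition depends on $x$ only through its $t$-th step $x_t$. So on this support

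$$\frac{P_x(v)}{P_0(v)}=\prod_{t=1}^KL_t(x_t)\in[e^{-\varepsilon},e^\varepsilon],\tag{5}$$

where $L_t(u)$ is the probability of moving from $v_{t-1}$ to $v_t$ with step $u$, divided by the same probability with step $0$. Here $v_0$ is the empty initial memory.

Put $f_b=\mathbb E_{x\sim\mu_b}P_x/P_0$. We say that the pair has *leakage at most $\rho$* if $\mathbb E_{P_0}(f_0-f_1)^2\le\rho^2$ for every such algorithm, every position of the free walk, and every choice of the other walks.

The next lemma converts a large gap and small leakage into a lower bound. Its information estimate is of the kind used in [9, 13].

**LEMMA 5.** *Suppose that some pair of length $K$ and height $Z-1$ has gap $g>0$ and leakage at most $\rho$, where $0<\rho\le g/28$. Consider an $(\alpha,\beta,\delta)$-accurate algorithm that is $\varepsilon$-pan-private against $K$ intrusions.*

*(a) If $0<\alpha\le g/64$ and $m\ge(g/\rho)^2\alpha^{-2}\ln(1/\delta)$, then $\beta\ge\dfrac{(g/\rho)^2\ln(1/\delta)}{12288\,\alpha}$.*

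*(b) If $\alpha=0$ and $m\ge\rho^{-2}\ln(1/\delta)$, then $\beta\ge\dfrac{g}{48\rho}\sqrt{m\ln(1/\delta)}$.*

**PROOF.** Let $0<\theta\le1$ and let the integer $N\le m/2$ satisfy

$$\frac{128\ln(1/\delta)}{\theta^2g^2}\le N\le\frac{\ln(1/\delta)}{3\theta^2\rho^2}.\tag{6}$$

We first show that the algorithm cannot have error at most $\theta gN/16$, with probability $1-\delta$, on all the inputs above.

Independently for each $i$, draw a uniform bit $b_i$ and a walk $x_i\sim\mu_{b_i}$. In the *correlated* experiment, $y_i$ is a noisy copy of $b_i$ that is correct with probability $(1+\theta)/2$. In the *null* experiment, $y$ is uniform and independent of the walks.

By (4), the means of $D$ in the two experiments differ by $\theta gN/4$. By Hoeffding's inequality and (6), $D$ deviates from its mean by $\theta gN/16$ or more in a given direction with probability at most $\delta$. Suppose the algorithm had the stated accuracy. Comparing $\tilde D$ with the midpoint of the two means would then identify the experiment, with both error probabilities at most $2\delta$.

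The output is generated from $(V,y)$. The null law of $(V,y)$ is the product of the marginals of its correlated law, so the divergence between the two laws is the mutual information $I(V;y)$ in the correlated experiment. Data processing and $\delta\le1/10$ would give

$$I(V;y)\ge(1-4\delta)\ln\frac{1-2\delta}{2\delta}>\frac13\ln\frac1\delta.\tag{7}$$

On the other hand, the pairs $(x_i,y_i)$ are independent, and $V$ is generated from the walks alone. Writing $x_{-i}$ for all walks except the $i$-th,

$$I(V;y)=\sum_iI(V;y_i\mid y_{<i})\le\sum_iI(V,x_{-i};y_i\mid y_{<i})=\sum_iI(V;y_i\mid x_{-i}).$$

Given $x_{-i}$ and $y_i$, the density of $V$ with respect to $P_0$ is $\bar f\pm\frac\theta2(f_0-f_1)$, where $\bar f=(f_0+f_1)/2\ge e^{-1}$ by (5). Kullback–Leibler divergence is at most $\chi^2$ divergence, so each summand is at most $e\theta^2\rho^2/4$. Hence $I(V;y)\le N\theta^2\rho^2\le\frac13\ln(1/\delta)$, contradicting (7).

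For (a), take $\theta=64\alpha/g$. Let $N^*$ be the right side of (6) and let $N=\lfloor N^*\rfloor\ge N^*/2$. The left inequality in (6) holds because $(g/\rho)^2\ge768$. Since $D\le2N$ and $\theta gN/16=4\alpha N$, we conclude that $\beta>2\alpha N\ge\alpha N^*$.

For (b), take $N=\lfloor m/2\rfloor\ge m/3$ and choose $\theta$ to make the right inequality in (6) an equality. The assumption on $m$ gives $\theta\le1$. Then $\beta>\theta gN/16$, which implies the claim. □

**Two Bounds on Leakage.** The first bound applies to every pair. It is the useful one when the order is comparable to $K$.

**LEMMA 6.** *A pair of length $K$, height $Z-1$ and order $d\ge1$ has leakage at most $6\varepsilon^d/d!$.*

**PROOF.** Fix $v$, and let $\phi(x)=\sum_t\ln L_t(x_t)$. By (5), $|\phi|\le\varepsilon$. For $j<d$, the power $\phi^j$ is a sum of functions of fewer than $d$ steps, so it has the same mean under $\mu_0$ and $\mu_1$. Only the Taylor remainder of $e^\phi$ can distinguish them. Therefore $|f_0(v)-f_1(v)|\le2e^\varepsilon\varepsilon^d/d!$. □

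When $K$ is much larger than $d$, we hide each step at a random time. This gains a factor proportional to $K$ for each unit of order.

**LEMMA 7.** *Let $n\le\min\{Z-1,K/2\}$, and suppose there is a pair on $\{0,1\}^n$ of order $d$ and gap $g$. Then there is a pair of length $K$ and height $Z-1$ with gap $g$ and leakage at most*
$$\sum_{j=d}^n\binom nj\tau^j,\qquad\text{where }\tau=\frac{8n\varepsilon}K.$$

**PROOF.** Let $\ell=\lfloor K/2n\rfloor\ge K/4n$. For $j\in[n]$, let $T_j$ be the set of the $\ell$ odd integers in $(2\ell(j-1),2\ell j]$. To sample from $\mu_b$, draw $z$ from the $b$-th distribution of the given pair. For each $j$ with $z_j=1$, place a step $+1$ at an independent uniform time in $T_j$. All other steps are zero. The gap is unchanged, and (5) gives

$$f_b=\mathbb E_z\prod_{j=1}^n(1+z_jY_j),\qquad Y_j=\frac1\ell\sum_{t\in T_j}(L_t(1)-1).\tag{8}$$

From now on, expectations are under $P_0$, and $\mathcal F_t$ is generated by $V_1,\dots,V_t$. Because the laws $P_x$ have a common support, $\mathbb E[L_t(u)\mid\mathcal F_{t-1}]=1$ whenever $u$ is the $t$-th step of some walk.

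We now apply privacy to oscillating walks, although the pair itself never produces them. For $t\in\bigcup_jT_j$, put $M_t=L_t(1)L_{t+1}(-1)$. Fix $v$. Let $x^+$ have steps $+1,-1$ at times $t,t+1$ for every such $t$ with $M_t>1$, and zeros elsewhere. Define $x^-$ in the same way from the times with $M_t<1$. Both are walks of height $1$, and they give neighboring inputs. Hence

$$\sum_t|\ln M_t|=\ln\frac{P_{x^+}(v)}{P_{x^-}(v)}\le\varepsilon.$$

Since $|e^s-1|\le2|s|$ for $|s|\le1$, we get $\sum_t(M_t-1)^2\le4\varepsilon^2$ for every $v$.

The variables $L_t(1)-1$ are martingale differences, and $L_t(1)-1=\mathbb E[M_t-1\mid\mathcal F_t]$. Orthogonality and Jensen's inequality give

$$\mathbb E\big[Y_j^2\mid\mathcal F_{2\ell(j-1)}\big]\le\frac1{\ell^2}\,\mathbb E\Big[\sum_{t\in T_j}(M_t-1)^2\Bigm|\mathcal F_{2\ell(j-1)}\Big]\le\frac{4\varepsilon^2}{\ell^2}\le\tau^2.$$

Each $Y_j$ is $\mathcal F_{2\ell j}$-measurable. Conditioning backwards, we find that $\prod_{j\in S}Y_j$ has $L^2$ norm at most $\tau^{|S|}$ for every $S\subseteq[n]$.

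Finally, expand (8). The coefficient of $\prod_{j\in S}Y_j$ in $f_0-f_1$ is zero if $|S|<d$, and has absolute value at most $1$ otherwise. The triangle inequality finishes the proof. □

**Hard Pairs.** Part (a) below is the standard duality between approximate degree and bounded indistinguishability [5]. Parts (b) and (c) use deletions to reach an order proportional to the length. The proof is in Appendix B.

**LEMMA 8.** *Let $1\le r\le n$ and $1\le d\le\deg(n,2^{-r})$ be integers.*

*(a) There is a pair on $\{0,1\}^n$ of order $d$ and gap at least $2^{-r}$.*

*(b) There is a pair of length $2d$, height $300n$, order $d$ and gap at least $2^{-r-1}$.*

*(c) For every $K\ge2$, there is a pair of length $K$, height $2K^33^K$, order $K$ and gap at least $1/2$.*

**Lower Bounds for Distinct Count.** We now combine these lemmas.

**THEOREM 4.** *There are absolute constants $c,X_0>0$ with the following property. Suppose that $K/\varepsilon\ge X_0$, $0<\alpha\le2^{-8}$ and $m\ge(K/\varepsilon)^{2d^*}\alpha^{-2}\ln(1/\delta)$. Then every $(\alpha,\beta,\delta)$-accurate algorithm that is $\varepsilon$-pan-private against $K$ intrusions has*
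$$\beta\ge\frac{\ln(1/\delta)}\alpha\Big(\frac K\varepsilon\Big)^{c\,d^*}.$$
*If in addition $K=1$ or $Z>2K^33^K$, then*
$$\beta\ge c\,\frac{\ln(1/\delta)}\alpha\Big(\frac K{33\varepsilon}\Big)^{2K}.$$

**PROOF.** Write $X=K/\varepsilon$. We begin with the second claim, in which $d^*=K$. If $K=1$, use the point masses on the walks $(0)$ and $(1)$. Otherwise use Lemma 8(c). In either case $g\ge1/2$, and by Lemma 6 the leakage is at most

$$6\varepsilon^K/K!\le6(e/X)^K\le g(33/X)^K.$$

Apply Lemma 5(a) with $\rho=g(33/X)^K$. For large $X_0$, this also proves the first claim when $K=1$.

Now let $K\ge2$. Define

$$K'=\lfloor K/2\rfloor,\qquad Z'=\max\{1,\lfloor(Z-1)/300\rfloor\},\qquad r'=\lfloor\log(1/\alpha)\rfloor-7,$$
$$r=\min\{r',K',Z'\},\qquad n=\min\{Z',\lfloor K'^2/r\rfloor\},\qquad d=\lceil c_0\sqrt{nr}\,\rceil,$$

where $c_0$ is the constant of Theorem 1. Then $1\le r\le n$, $d\le K'$ and $r\le d/c_0$. Theorem 1 gives $d\le\deg(n,2^{-r})$. Also $nr\ge\frac12\min\{Z'r',K'^2,Z'^2\}$, so $d=\Omega(d^*)$. In the other direction, $d\le2d^*$. There are two cases.

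*Case I: $n\le\min\{K',X^{1/4}\}$.* Apply Lemma 7 to the pair of Lemma 8(a). Here $n\tau\le8X^{-1/2}\le1$, so the leakage is at most

$$\sum_{j\ge d}\frac{(n\tau)^j}{j!}\le2(8X^{-1/2})^d.$$

*Case II: $n>\min\{K',X^{1/4}\}$.* Then $n\ge2$, so $300n\le Z-1$. Since $2d\le K$, we may use the pair of Lemma 8(b). We have $n\ge K/2$ or $n\ge X^{1/4}$, and in both cases $d/\varepsilon\ge c_0\sqrt n/\varepsilon\ge c_0X^{1/8}$. By Lemma 6, the leakage is at most

$$6(e\varepsilon/d)^d\le6(eX^{-1/8}/c_0)^d.$$

In both cases $g\ge2^{-r-1}$. This implies $\alpha\le g/64$ and $g\ge2^{-O(d)}$. For large $X_0$, the leakage is therefore at most $\rho=gX^{-d/10}\le g/28$. Lemma 5(a) gives

$$\beta\ge\frac{X^{d/5}\ln(1/\delta)}{12288\,\alpha}\ge\frac{X^{d/6}\ln(1/\delta)}\alpha.\qquad\square$$

**THEOREM 5.** *For every $Z\ge2$ there are constants $c_Z,X_Z>0$ with the following property. Suppose that $K/\varepsilon\ge X_Z$ and $m\ge(K/\varepsilon)^{2Z}\ln(1/\delta)$. Then every $(0,\beta,\delta)$-accurate algorithm that is $\varepsilon$-pan-private against $K$ intrusions has*
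$$\beta\ge c_Z\,(K/\varepsilon)^{\min\{K,Z-1\}}\sqrt{m\ln(1/\delta)}.$$

**PROOF.** Let $k=\min\{K,Z-1\}$. The uniform distributions on the even-weight and odd-weight strings of $\{0,1\}^k$ form a pair of order $k$ and gap $2^{1-k}$.

If $K\ge2k$, Lemma 7 gives a pair with the same gap and leakage at most $(8k\varepsilon/K)^k$. If $K<2k$, Lemma 6 bounds the leakage of the original pair by $6\varepsilon^k\le6(2k\varepsilon/K)^k$. In both cases, apply Lemma 5(b) with $\rho=6(8k\varepsilon/K)^k$. □

Thus Theorem 3 is optimal in $m$, $K$, $\varepsilon$ and $\delta$ simultaneously.

## 5. DISCUSSION

On fully dynamic data, each additional intrusion multiplies the error of a modular sketch by a large factor. This cannot be avoided when multiplicities are large. When they are bounded, a different sketch makes the total cost polynomial in the number of intrusions.

**Unannounced Intrusions.** Mir et al. [17] ask for a realistic model of several unannounced intrusions and for its accuracy tradeoffs. One candidate follows proactive security [19]. Divide time into $K$ periods fixed in advance, and allow one undetected intrusion at any moment in each period.

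Run Algorithm 1 or 2, adding noise at the start of each period. For Algorithm 2, add noise once more before the query. We may assume that every period has an intrusion. Fresh noise then precedes the first intrusion and separates any two consecutive ones. Since addition commutes, the intruder's view is distributed exactly as in our model, with batches cut at the intrusions. Theorem 2 therefore holds unchanged. So does Theorem 4, because the intruder may choose the end of each period.

**Other Data and Queries.** Algorithm 1 and its analysis apply unchanged when states range over $[-Z,Z]$. Algorithm 2 can report an estimate at the end of every batch at no extra cost in privacy, since that estimate is a function of $V_t$.

**Remaining Gaps.** Fix $Z$, and let $K\ge Z$ and $\alpha\le2^{-Z-4}$, with $K/\varepsilon$ and $m$ large. Theorem 2, together with Lemma 5(a) applied to the pair of Theorem 5, places the optimal value of $\alpha\beta/\log(1/\delta)$ between constant multiples of $(K^2/\varepsilon^2)^{Z-1}$ and $(K^3/\varepsilon^2)^Z$. We do not know the exact exponents here. Our lower bounds also use pure differential privacy, and they concern error only. We have not addressed approximate privacy or the optimal space.

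## APPENDIX

## A. PROOFS FOR SECTIONS 2 AND 3

### A.1 Proof of Lemma 1

Suppose first that $nq\le\kappa/6$. By the Bonferroni inequalities, both quantities lie between the inclusion–exclusion sums truncated at orders $\kappa-1$ and $\kappa$. They therefore differ by at most $\binom n\kappa q^\kappa\le(e/6)^\kappa\le e^{-\kappa/6}$.

Otherwise, apply this to the first $n'=\lfloor\kappa/6q\rfloor$ events. Both quantities are then nonnegative and at most $(1-q)^{n'}+e^{-\kappa/6}\le(e+1)e^{-\kappa/6}$. □

### A.2 Accuracy of Algorithm 1

Call a cell *empty* if it contains no ID with nonzero final state. Let $E_\ell$ be the fraction of empty cells at level $\ell$, and let $e_\ell=(1-q_\ell)^D$.

*Hashing.* Put $\nu=1/(3LB)$. By Lemma 1, a cell at level $\ell$ is empty with probability $e_\ell\pm\nu$. Two such cells are both empty with probability at most $(1-2q_\ell)^D+\nu\le e_\ell^2+\nu$. Hence

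$$\mathbb E(E_\ell-e_\ell)^2\le e_\ell(1-e_\ell)/B+3\nu.$$

We have $e_\ell(1-e_\ell)\le\min\{Dq_\ell,\exp(-Dq_\ell)\}$, and $q_\ell$ halves from one level to the next. So $\sum_\ell e_\ell(1-e_\ell)\le4$ and $\sum_\ell\mathbb E(E_\ell-e_\ell)^2\le5/B$. By Markov's inequality, with probability at least $0.99$,

$$|E_\ell-e_\ell|\le\sqrt{500/B}\le\alpha/100\quad\text{for all }\ell.\tag{9}$$

*Fingerprints.* There are at most $m$ nonempty cells. For each of them, the sum of $a_iz^i$ over its IDs is a nonzero polynomial in $z$ over $\mathbb Z_p$, of degree at most $m$. With probability at least $1-m^2/p\ge0.99$, none of these polynomials vanishes at the chosen $z$.

Fix $h$ and $z$ for which this event and (9) hold. The noise-free counters are now independent. They are zero in empty cells and uniform in the others. One noise variable $J$ satisfies $\mathbb E\exp(2\pi\mathrm iJ/p)=\gamma$. So the final cosine has mean $\gamma^K$ in an empty cell and mean $0$ in any other cell. Thus the variables $\xi_\ell=Y_\ell-E_\ell$ are independent and centered, with variance at most

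$$v=\frac{B+128/\varepsilon^2}{B^2\gamma^{2K}}\le\frac{2\alpha^2}C.$$

*Choosing the level.* Let $\ell^*$ be the least level with $e_{\ell^*}\ge1/2$. Then $\ell^*\le L-2$. Since $e_{\ell+1}\ge\sqrt{e_\ell}$, we have $e_j\ge0.7$ for $j>\ell^*$ and $e_j\le1/4$ for $j\le\ell^*-2$.

By the Hájek–Rényi inequality, the partial sums $S_n$ of independent centered variables of variance at most $v$ satisfy

$$\Pr[\exists n\ge1:|S_n|\ge n/20]\le400v\sum_nn^{-2}\le800v.$$

Apply this to $\xi_{\ell^*},\xi_{\ell^*+1},\dots$ and to $\xi_{\ell^*-1},\xi_{\ell^*-2},\dots$. Also apply Chebyshev's inequality to get $|\xi_j|\le\alpha/100$ for $\ell^*\le j\le\ell^*+2$. For large $C$, all these bounds hold together with probability at least $0.99$. With (9), they imply that for every $n\ge2$ for which the level exists,

$$G(\ell^*\pm n)-G(\ell^*)\ge0.2(n-1)-\frac n{1000}-\frac n{20}>0.$$

Hence $|\hat\ell-\ell^*|\le1$, and the level used for the output satisfies $\ell^*\le\ell\le\ell^*+2$.

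*Inversion.* At that level $e_\ell\ge1/2$ and $|Y_\ell-e_\ell|\le\alpha/50$. Therefore

$$|\tilde D-D|\le\frac{|\ln Y_\ell-\ln e_\ell|}{q_\ell}\le\frac{3\alpha}{50q_\ell}.$$

If $\ell^*=1$, then $1/q_{\ell^*}=2B$. Otherwise $1-2Dq_{\ell^*}\le e_{\ell^*-1}<1/2$, so $1/q_{\ell^*}<4D$. In either case $1/q_\ell\le8B+16D$, and the error is at most $\alpha D+\alpha B$. The total failure probability is at most $0.03$. □

### A.3 Proof of Lemma 4

Let $R$ be the least power of two with $R\ge C\ln(1/\delta)$. Split the IDs into $R$ groups with a $2R$-wise independent uniform hash function. Run an independent copy of the algorithm on each group, and return $R$ times the median output. Two IDs affect at most two copies, which proves privacy.

Let $D_r$ be the distinct count of group $r$. We claim that

$$\sum_r|D_r-D/R|\le4\sqrt{DR}\tag{10}$$

except with probability $2\cdot4^{-R}$. This is trivial if $D=0$.

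Otherwise, fix $s\in\{\pm1\}^R$. The sum $\sum_rs_r(D_r-D/R)$ consists of $D$ centered terms, one for each ID with nonzero state, and each term ranges over an interval of length $2$. Its $2R$-th moment is the same as under full independence. Integrating Hoeffding's tail bound shows that this moment is at most $2(2D)^RR!$. So the sum exceeds $4\sqrt{DR}$ with probability at most $2\cdot8^{-R}$. A union bound over $s$ proves the claim.

Under (10), at most $R/5$ groups have $|RD_r-D|>20\sqrt{DR}$. Given the partition, the copies fail independently, each with probability at most $1/10$. So at most $R/5$ of them fail, except with probability $e^{-R/50}$. The remaining copies form a majority, and each of their outputs $\tilde D_r$ satisfies

$$|R\tilde D_r-D|\le\frac\alpha2D+R\beta_0+21\sqrt{DR}\le\alpha D+R\beta_0+\frac{221R}\alpha.$$

The median satisfies the same bound, and $2\cdot4^{-R}+e^{-R/50}\le\delta$. □

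## B. PROOFS FOR SECTION 4

We build pairs from signed measures. Let $\psi$ be a nonzero, finitely supported signed measure on walks. Suppose that $\psi$ annihilates every function of fewer than $d$ steps, where $d\ge1$. Then its positive and negative parts have equal mass. After normalization they form a pair of order $d$ and gap

$$2\,\psi(\{\Sigma x=0\})/\|\psi\|_1.\tag{11}$$

Call a function $w:\mathbb Z\to\mathbb R$ an *$(n,d,W)$-witness* if

- it is supported on $\{0,\dots,n\}$;
- $w(0)=1$ and $\sum_{s\ge1}|w(s)|\le W$; and
- $\sum_sw(s)Q(s)=0$ for every polynomial $Q$ of degree below $d$.

For $d\ge1$, these conditions force $W\ge1$.

### B.1 Short Walks from a Witness

**LEMMA 9.** *Let $w$ be an $(n,d,W)$-witness with $d\ge1$. Let $k>d$ and $M\ge1$ be integers with $k3^k\binom nd\le M^d$, and put $A=\lceil kM/d\rceil$. Then there is a pair of length $k$, height $k(M+A)$, order $k-d+1$ and gap at least $1/(2W)$.*

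**PROOF.** We spread $w$ over $k$ steps and show that all marginals on at most $k-d$ steps are small. We then cancel these marginals exactly, using only vectors with positive total.

*Spreading.* Let $H=2M+1$, and let $U$ be the uniform distribution on $\{-M,\dots,M\}$. Define a signed measure on $\mathbb Z^k$ by

$$\psi_0(x)=w(\Sigma x)\prod_{t=1}^kU(x_t).$$

The convolution power $U^{*k}$ is symmetric and unimodal. Its maximum $u_0=U^{*k}(0)$ is at least $1/(kH)$. Hence

$$\psi_0(\{\Sigma x=0\})=u_0\qquad\text{and}\qquad\|\psi_0\|_1\le(1+W)u_0.$$

*The marginals are small.* For a formal variable $\xi$ and an integer $s\ge0$,

$$\xi^s=\sum_{j<d}\binom sj(\xi-1)^j+(\xi-1)^dq_s(\xi),\qquad q_s(\xi)=\sum_{j=0}^{s-d}\binom{s-1-j}{d-1}\xi^j.$$

The coefficients of $q_s$ are nonnegative and sum to $\binom sd$. The witness annihilates $\binom sj$ for $j<d$. So $\sum_sw(s)\xi^s=(\xi-1)^dq(\xi)$ for a polynomial $q$ whose coefficients have $\ell_1$ norm at most $W\binom nd$.

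The generating function of $U$ is $\xi^{-M}(\xi^H-1)/(H(\xi-1))$. Therefore the convolution $\tilde w=w*U^{*d}$ satisfies

$$\|\tilde w\|_1\le W\binom nd\Big(\frac2H\Big)^d\le\frac W{k3^k}.$$

Let $T\subseteq[k]$ with $|T|\le k-d$. By the symmetry of $U$, the marginal of $\psi_0$ on $T$ gives $x_T$ the weight

$$\big(\tilde w*U^{*(k-d-|T|)}\big)(\Sigma x_T)\prod_{t\in T}U(x_t).$$

Since $k-d\ge1$, the $\ell_1$ norm of this marginal is at most

$$\sum_s|\tilde w(s)|\,U^{*(k-d)}(s)\le\frac{\|\tilde w\|_1}H\le3^{-k}Wu_0.\tag{12}$$

*Exact cancellation.* Let $x^T$ agree with $x$ on $T$ and equal $A$ elsewhere. Let $\psi_0^T$ be the image of $\psi_0$ under $x\mapsto x^T$, and put

$$\psi_1=\sum_{|S|\le k-d}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\psi_0^T,\qquad\psi=\psi_0-\psi_1.$$

Suppose that $f$ depends only on a set $S_0$ of at most $k-d$ coordinates. The sum $\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x^T)$ vanishes unless $S\subseteq S_0$. By Möbius inversion, these sums over $S\subseteq S_0$ add up to $f(x)$. Thus $f$ has the same integral under $\psi_0$ and $\psi_1$, and $\psi$ annihilates $f$.

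The definition of $\psi_1$ has at most $3^k$ terms, so (12) gives $\|\psi_1\|_1\le Wu_0$. Every vector in the support of $\psi_1$ has total at least $dA-(k-d)M>0$. It follows that

$$\psi(\{\Sigma x=0\})=u_0\qquad\text{and}\qquad\|\psi\|_1\le3Wu_0.$$

*Making walks.* Every vector in the support of $\psi$ has entries in $[-M,A]$ and a nonnegative total. Add $kM$ to its first entry and subtract $kM$ from its last. This preserves totals and the annihilation property, and it puts all partial sums in $[0,k(M+A)]$. By (11), the resulting pair has gap at least $2/(3W)$. □

### B.2 Proof of Lemma 8

Since $d\le\deg(n,2^{-r})$, every polynomial $Q$ of degree below $d$ satisfies $|Q(0)|\le2^r\max_{s\in[n]}|Q(s)|$. By the Hahn–Banach theorem in $\ell_\infty^n$, there are numbers $\lambda_1,\dots,\lambda_n$ with $\sum_s|\lambda_s|\le2^r$ and $Q(0)=\sum_s\lambda_sQ(s)$ for all such $Q$. Setting $w(0)=1$ and $w(s)=-\lambda_s$ gives an $(n,d,2^r)$-witness.

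(a) For $z\in\{0,1\}^n$, put $\psi(z)=w(\Sigma z)/\binom n{\Sigma z}$. A product of $j$ distinct bits has average $\binom sj/\binom nj$ over the strings of weight $s$. This is a polynomial of degree $j$ in $s$. So $\psi$ annihilates every function of fewer than $d$ bits. By (11), the gap is at least $2/(1+2^r)\ge2^{-r}$.

(b) Apply Lemma 9 with $k=2d$ and $M=\lceil49n/d\rceil$. Its hypothesis holds because

$$2d\cdot9^d\binom nd\le(18en/d)^d\le M^d.$$

Here $A=2M$. Since $d\le n$, the height is $6dM\le300n$.

(c) The function with $w(0)=1$, $w(1)=-1$ and zeros elsewhere is a $(1,1,1)$-witness. Apply Lemma 9 with $k=K$ and $M=K3^K$. The order is $K$, the gap is at least $1/2$, and the height is $K(K+1)M\le2K^33^K$. □
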